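# A SHARP REGRET THRESHOLD FOR ASYNCHRONOUS ONLINE CONSENSUS WITH NORM REGULARIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online consensus between asynchronous nodes, which pay convex Lipschitz costs, and a master, which pays a regularizer. Methods such as online ADMM are judged by their regret and their accumulated squared consensus violation, and their known regret bounds have order $\sqrt T$. We determine how far this can be improved when the actions lie in a Euclidean ball, the regularizer is a norm such as $\ell_1$, and idle periods are bounded. The minimax regret has a sharp threshold at a violation budget that stays bounded as $T$ grows. It is $\Theta(\sqrt T)$ slightly below the threshold and $e^{-\Theta(\sqrt T)}$ slightly above it. For budgets that tend to infinity and are $o(T)$, we find the exact exponent. Online ADMM with fixed parameters cannot get below order $\sqrt T$ with bounded violation.

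***Index Terms*—** Online consensus, ADMM, minimax regret, constraint violation, sharp threshold.

## 1. INTRODUCTION

Splitting methods evaluate a cost and a regularizer at different copies of the decision variable, and let the copies disagree a little. Their online versions therefore need two guarantees, one for the objective and one for the disagreement. Matamoros [1] proposed such a method for $N$ nodes that contact a master at least once every $\tau$ slots, and applied it to $\ell_1$-regularized regression. That work gives an $O(\tau^2\sqrt T)$ regret bound and leaves the analysis of the consensus constraints open.

In the synchronous case, Wang and Banerjee [2] bound both the regret and the accumulated squared residual of online ADMM by $O(\sqrt T)$, and describe both bounds as optimal. Later variants also have regret of order $\sqrt T$ [3, 4]. Regularized dual averaging [5] attains this order with no splitting, hence with no violation. Trade-offs between regret and long-term inequality constraints were studied in [6]. We know of no earlier result for convex Lipschitz costs that combines $o(\sqrt T)$ regret in the split objective with sublinear violation.

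In this paper, we ask for the smallest regret attainable with a violation budget $V$. For a norm regularizer on a ball, we show that the regret collapses from order $\sqrt T$ to $e^{-\Theta(\sqrt T)}$ at a sharp threshold, which is of order $\tau$ for a fixed regularizer. For larger budgets we identify the exponent, including its constant. In particular, the budget $V=\sqrt T$ of [2] allows regret $e^{-\Theta(T^{3/4})}$, and no less.

Our tools come from several sources. Algorithms with very small regret against one distinguished action go back to [7, 8]. We borrow hyperbolic cosine betting from the parameter-free literature [9, 10], and entropy-like radial regularizers from [11]; see [12] for recent bounds under delays. Those bounds carry a logarithmic factor that a bounded budget cannot pay for, so our regularizer turns quadratic at the scale of the permitted disagreement. Holding costs fixed over blocks in a lower bound is the device of [13]. The sharp threshold comes from an amplification argument (Lemma 2).

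## 2. SYSTEM MODEL

In slot $t=1,\dots,T$, node $i\in\{1,\dots,N\}$ plays $x_{i,t}\in\mathcal X\subset\mathbb R^m$ and the master plays $z_t\in\mathbb R^m$. Node $i$ then learns its cost $f_{i,t}$. The master pays a known regularizer $h$. Throughout, $\|\cdot\|$ is the Euclidean norm.

### 2.1. Online ADMM: Review

For a single node that is always active, online ADMM [1, 2] starts from zero and iterates

$$\begin{aligned}
x_{t+1}&=\arg\min_{x\in\mathcal X}\ f_t(x)+\langle\lambda_t,x\rangle+\tfrac\rho2\|x-z_t\|^2+\tfrac\eta2\|x-x_t\|^2,\\
z_{t+1}&=\arg\min_z\ h(z)-\langle\lambda_t,z\rangle+\tfrac\rho2\|x_{t+1}-z\|^2,\\
\lambda_{t+1}&=\lambda_t+\rho(x_{t+1}-z_{t+1}).
\end{aligned}\tag{1}$$

### 2.2. Online operation

We use the regret of [1], normalized by the number of nodes.

**Definition 1.** *The regret and the consensus violation are*

$$R=\sum_{t=1}^T\Big(\frac1N\sum_i f_{i,t}(x_{i,t})+h(z_t)\Big)-\min_{u\in\mathcal X}\sum_{t=1}^T\Big(\frac1N\sum_i f_{i,t}(u)+h(u)\Big),$$

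$$\Delta=\frac1N\sum_{t=1}^T\sum_i\|x_{i,t}-z_t\|^2 .$$

### 2.3. Asynchronous operation

At the end of slot $t$, the nodes in a set $\mathcal A_t$ report the costs that they have collected. From the data reported so far, the master chooses $z_{t+1}$ and the actions $x_{i,t+1}$ for $i\in\mathcal A_t$. Every other node keeps its action. The master can simulate local computations, so this covers all protocols in which nodes communicate only through the master.

An *input* consists of the costs and the schedule $\{\mathcal A_t\}$. Algorithms know $T$, $\tau$, $N$, $\mathcal X$ and $h$, but not the input. We write $\mathcal R_T(V)$ for the infimum of the worst-case regret over all algorithms that have $\Delta\le V$ on every input.

## 3. TRADING CONSENSUS FOR REGRET

We work under the following conditions.

**Assumption 1.**

*(a)* $\mathcal X$ is compact and convex, contains $0$, and lies in the unit ball. The costs are convex, with subgradients of norm at most $1$.

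*(b)* $h:\mathbb R^m\to\mathbb R$ is convex, $h(0)=0$, and $h(z)\ge\theta\|z\|$ for some $\theta\in(0,1)$.

*(c)* Every node is active at least once in any $\tau$ consecutive slots.

**Assumption 2.** $\mathcal X$ is the unit ball and $h$ is a norm with $\min_{\|z\|=1}h(z)=\theta$.

The unit bounds only fix the scale. Assumption 2 covers $h=\theta\|\cdot\|_1$ in every dimension, as well as group and nuclear norms. If $\theta\ge1$, playing zero is optimal.

Our basic algorithm has parameters $0<\epsilon\le\delta\le1$. Put $k=(1-\delta/2)h$ and $\omega(r)=\min\{\delta,\max\{r,\epsilon\}\}$. Let $\psi(y)=\Psi(\|y\|)$, where

$$\Psi(0)=\Psi'(0)=0,\qquad \Psi''(r)=\frac{13\tau}{\theta\,\omega(r)},$$

and define

$$Y_t(S)=\arg\min_{y\in\mathcal X}\ \{t\,k(y)+\psi(y)-\langle S,y\rangle\}.$$

All nodes start at zero, and the updates are as follows.

- Node $i$ records $s_{i,t}\in-\partial f_{i,t}(x_{i,t})$. When active, it sends the sum of its unreported vectors.
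- Let $\hat S_t$ be $1/N$ times the sum of all vectors received before slot $t$. The master computes
$$y_t=Y_t(\hat S_t),\qquad z_t=\big(1-\delta/\|y_t\|\big)_+\,y_t,\tag{2}$$
with $z_t=0$ if $y_t=0$.
- The nodes in $\mathcal A_{t-1}$ receive $y_t$ and set $x_{i,t}=y_t$.

### 3.1. Regret Analysis

The first result is free of $m$ and $N$, and does not need a Lipschitz constant for $h$.

**Theorem 1.** *Under Assumption 1, let $88\tau/\theta^2\le V\le T$. With suitable $\delta$ and $\epsilon$, algorithm (2) satisfies $\|x_{i,t}-z_t\|^2\le V/T$ for all $i,t$, so that $\Delta\le V$, and*

$$R\le\frac\theta2\sqrt{VT}\,\exp\Big(-\frac{\theta^2\sqrt{VT}}{68\,\tau}\Big).$$

*Proof.* See Appendix A. □

In [1], a node chooses its action before the master's reply arrives. Theorem 1 holds for that order too, with $2\tau$ in place of $\tau$, because its proof uses only the age of the reports and actions. The lower bounds below cover both orders.

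From now on, asymptotic notation refers to $T\to\infty$ with $m,N,\tau,h$ fixed. Let $\gamma$ be the positive root of

$$\log\cosh\gamma=\theta\gamma .$$

Then $\tanh\gamma>\theta$, and $\gamma\sim2\theta$ as $\theta\to0$.

**Theorem 2.** *Under Assumptions 1 and 2:*

*(a) For every $V\ge0$,*
$$\mathcal R_T(V)\ge\Big(\sqrt{\tfrac{(1-\theta^2)\tau}{2\pi}}-\theta\sqrt V-o(1)\Big)\sqrt T .$$

*(b) If $(\tanh\gamma-\theta)\lfloor T/\tau\rfloor\ge2\theta\sqrt{VT}/\tau+4$, then*
$$\mathcal R_T(V)\ge\frac\tau2\exp\Big(-\frac{\gamma\theta\sqrt{VT}}{\tau}-2\gamma\Big).$$

*Proof.* See Appendix B. □

Our main result shows that there is no range of budgets with intermediate behavior.

**Theorem 3.** *Under Assumptions 1 and 2, let $V_T^\star=\inf\{V:\mathcal R_T(V)\le1\}$. Then*

$$\frac{(1-\theta^2)\tau}{2\pi\theta^2}\le\liminf_T V_T^\star\le\limsup_T V_T^\star\le\frac{88\tau}{\theta^2},$$

*and for every fixed $\alpha\in(0,1)$,*

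$$\mathcal R_T\big((1-\alpha)V_T^\star\big)=\Theta(\sqrt T),\qquad \mathcal R_T\big((1+\alpha)V_T^\star\big)=e^{-\Theta(\sqrt T)}.$$

For growing budgets, the exponent in Theorem 2(b) is exact.

**Theorem 4.** *Under Assumptions 1 and 2, if $V\to\infty$ and $V=o(T)$, then*

$$\log\mathcal R_T(V)=-(1+o(1))\,\frac{\gamma\theta}{\tau}\sqrt{VT}.$$

*Proof of Theorems 3 and 4.* See Appendix C. □

## 4. RESULTS AND DISCUSSION

Consider the $\ell_1$-regularized setting of [1], with costs that have subgradient bound $L$, a ball of radius $\sqrt D$, and regularizer $\theta_0\|z\|_1$. It corresponds to $\theta=\theta_0/(NL)$. In the original units, the regret is $NL\sqrt D\,R$ and the total squared violation is $ND\Delta$. For $0<\theta<1$, our results give the following picture.

| Budget $V$ | Minimax regret |
|---|---|
| $(1-\alpha)V_T^\star$ | $\Theta(\sqrt T)$ |
| $(1+\alpha)V_T^\star$ | $\exp(-\Theta(\sqrt T))$ |
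| $\sqrt T$ | $\exp\big(-(1+o(1))\gamma\theta\,T^{3/4}/\tau\big)$ |

No tuning of online ADMM approaches the last two rows.

**Proposition 1.** *Let $N=m=\tau=1$, $\mathcal X=[-1,1]$, $h=\theta|\cdot|$ with $\theta\in(0,1)$, and $1\le V=o(T)$. Choose any $\rho>0$ and $\eta\ge0$, possibly depending on $T$. If (1) has $\Delta\le V$ on every input, then its worst-case regret is $\Omega(\sqrt{T/V})$.*

*Proof.* See Appendix D. □

The collapse does not mean that anything is learned faster. The master saves on the regularizer by shrinking its copy, and the squared violation charges very little for this. Indeed, the proof of Theorem 2(a) shows that the penalized regret $R+\frac\theta N\sum_{i,t}\|x_{i,t}-z_t\|$ is $\Omega(\sqrt T)$ in the worst case for every algorithm. Nor does the shrinkage do much harm: if all costs are evaluated at $z_t$, the regret in Theorem 1 increases by at most $\sqrt{VT}$. An assumption on $h$ is necessary, since the same lower bound argument gives regret $\Omega(\sqrt T)$ for $h=0$ at any budget.

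To conclude, the $\sqrt T$ rate for norm-regularized online consensus is optimal only below a bounded violation budget. We have not determined whether $V_T^\star$ converges, and we locate it only within the bounds of Theorem 3. Our lower bounds use linear costs, so they leave room for improvement on special classes such as strongly convex costs.

## A. PROOF OF THEOREM 1

Let $s_t=\frac1N\sum_i s_{i,t}$ and $S_\ell=\sum_{t\le\ell}s_t$, and define the linearized cost

$$C_\ell=\sum_{t\le\ell}\Big(h(z_t)-\frac1N\sum_i\langle s_{i,t},x_{i,t}\rangle\Big).$$

Convexity gives

$$R\le C_T+\max_{u\in\mathcal X}\big(\langle S_T,u\rangle-Th(u)\big),\tag{3}$$

with equality for linear costs $f_{i,t}=-\langle s_{i,t},\cdot\rangle$. Any algorithm for linear costs can be run on the subgradients, so it suffices to treat linear costs in all that follows. On such costs, replacing random actions by their means increases neither the expected regret nor the expected violation. Hence randomization does not change $\mathcal R_T(V)$.

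**Lemma 1.** *Under Assumption 1, algorithm (2) has $\|x_{i,t}-z_t\|\le1.3\,\delta$. Moreover, for all $\ell$ and $u\in\mathcal X$,*

$$C_\ell+\langle S_\ell,u\rangle-\ell h(u)\le\Big(\Gamma-\frac{\theta\delta\ell}2\Big)\|u\|+\frac{\theta\epsilon\ell}2,\qquad \Gamma=\frac{13\tau}\theta\Big(\frac1\delta+\log\frac\delta\epsilon\Big).$$

*Proof.* See Appendix A.1. □

Take $\delta=\sqrt{V/T}/1.3$ and $\epsilon=\delta\exp(-\theta^2\delta T/(52\tau))$. The condition on $V$ gives $\delta^2T\ge52\tau/\theta^2$, and so

$$\Gamma=\frac{13\tau}{\theta\delta}+\frac{\theta\delta T}4\le\frac{\theta\delta T}2 .$$

By (3) and Lemma 1, $R\le\theta\epsilon T/2$, which implies Theorem 1. □

### A.1. Proof of Lemma 1

*Stability.* Since $\Psi''$ is nonincreasing, $\Psi'(r)/r\ge\Psi''(r)$. Thus $\nabla^2\psi(y)\succeq\Psi''(\|y\|)I$.

Let $y=Y_t(S)$, $y'=Y_t(S')$ and $d=\|y-y'\|$. The optimality conditions give

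$$\langle\nabla\psi(y)-\nabla\psi(y'),y-y'\rangle\le\|S-S'\|\,d .$$

On the segment from $y$ to $y'$, we have $\omega(\|\cdot\|)\le\omega(\|y\|)+d$. Therefore $d\le\frac\theta{13\tau}\|S-S'\|(\omega(\|y\|)+d)$. Rearranging, for $j\le3$,

$$\|S-S'\|\le j\tau\quad\Longrightarrow\quad\|y-y'\|\le\frac{j\theta}{10}\,\omega(\|y\|).\tag{4}$$

*Stale actions.* The vector $q_t=(\hat S_t-\nabla\psi(y_t))/t$ is a subgradient at $y_t$ of $k$ plus the indicator function of $\mathcal X$. This function is minimized at $0$, so $\langle q_t,y_t\rangle\ge0$. Since $\nabla\psi(y_t)$ is a nonnegative multiple of $y_t$, it follows that $\|tq_t\|\le\|\hat S_t\|\le t$. Hence

$$\|q_t\|\le1,\qquad y_a=Y_t\big(\hat S_a+(t-a)q_a\big)\quad\text{for }a\le t,$$

where the second identity is the optimality condition for $y_a$, rewritten.

By Assumption 1(c), $x_{i,t}=y_a$ for some $a\in(t-\tau,t]$. Also, $\hat S_t$ contains all vectors from slots up to $t-\tau$. Thus

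$$\|S_t-\hat S_t\|\le\tau,\qquad\|\hat S_a+(t-a)q_a-\hat S_t\|\le3\tau .$$

Put $w_t=Y_t(S_t)$ and $\omega_t=\omega(\|y_t\|)$. Then (4) gives

$$\|w_t-y_t\|\le0.1\,\theta\omega_t,\qquad\|x_{i,t}-y_t\|\le0.3\,\theta\omega_t.\tag{5}$$

Since $\omega_t\le\delta$ and $\|y_t-z_t\|\le\delta$, the first claim follows.

*Cost.* We have $z_t=(1-p)y_t$ with $p=\min\{1,\delta/\|y_t\|\}\ge\delta$. By Assumption 1(b),

$$h(z_t)\le(1-p)h(y_t)\le k(y_t)-\frac\theta2\min\{\delta,\|y_t\|\}\le k(y_t)-\frac\theta2(\omega_t-\epsilon).$$

In addition, $k(y_t)\le k(w_t)+\|y_t-w_t\|$, because $\|q_t\|\le1$. By (5), the cost of slot $t$ is at most

$$k(w_t)-\langle s_t,w_t\rangle+(0.1+0.4-0.5)\,\theta\omega_t+\theta\epsilon/2 .$$

The terms in $\omega_t$ cancel. Induction on $\ell$, using the definition of $w_\ell$ and $\min\psi=0$, gives the usual be-the-leader inequality

$$\sum_{t\le\ell}\big(k(w_t)-\langle s_t,w_t\rangle\big)\le\ell k(u)-\langle S_\ell,u\rangle+\psi(u).$$

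Finally, $\psi(u)\le\Psi'(1)\|u\|=\Gamma\|u\|$ and $k(u)\le h(u)-\theta\delta\|u\|/2$. □

## B. PROOF OF THEOREM 2

Let $e$ be a unit vector with $h(e)=\theta$. Activate all nodes at the multiples of $\tau$. This divides time into $n=\lfloor T/\tau\rfloor$ full blocks and possibly one shorter block. Throughout block $j$, set $s_{i,t}=\xi_je$ for all $i$, where $\xi_j$ is random.

The mean action $\bar x_t=\frac1N\sum_i x_{i,t}$ and $z_t$ are determined by the earlier blocks. If $\xi_j$ has conditional mean $b\in[0,\theta]$ given those blocks, then each slot of block $j$ has conditional expected cost

$$h(z_t)-b\langle e,\bar x_t\rangle\ge-b\,\|\bar x_t-z_t\|.\tag{6}$$

By the Cauchy–Schwarz inequality, $\sum_t\|\bar x_t-z_t\|\le\sqrt{VT}$ on every input.

*(a)* Take independent signs $\xi_j$ of mean $\theta$. Then $\mathbb E C_T\ge-\theta\sqrt{VT}$. The comparators $0$ and $e$ give

$$R\ge C_T+\big(\langle S_T,e\rangle-\theta T\big)_+ .$$

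The variable in parentheses is centered and has variance $(1+o(1))(1-\theta^2)\tau T$. By the central limit theorem and uniform integrability, its positive part has mean $(1+o(1))\sqrt{(1-\theta^2)\tau T/(2\pi)}$.

*(b)* Let $a=\theta\sqrt{VT}/\tau+1$. For independent fair signs, put $M_j=\sum_{l\le j}(\xi_l-\theta)$, and let $\zeta$ be the first index with $M_j\ge a$. Use these signs, except that if $\zeta\le n$, set $\xi_j=\theta$ in all blocks after $\zeta$.

By (6), $\mathbb EC_T\ge-\theta\sqrt{VT}\,\mathbb P(\zeta\le n)$. The maximum in (3) is always nonnegative, and is at least $\tau a$ when $\zeta\le n$. Thus

$$\mathbb ER\ge\tau\,\mathbb P(\zeta\le n).$$

Let $\mathbb Q$ be the law of independent signs of mean $\tanh\gamma$. Since $\cosh\gamma=e^{\gamma\theta}$, the likelihood ratio $d\mathbb P/d\mathbb Q$ after $j$ signs is $e^{-\gamma M_j}$. We have $M_\zeta\le a+1$, so Wald's identity gives

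$$\mathbb E_{\mathbb Q}\zeta\le\frac{a+1}{\tanh\gamma-\theta}\le\frac n2 .$$

Markov's inequality yields $\mathbb Q(\zeta\le n)\ge1/2$. Hence $\mathbb P(\zeta\le n)\ge\frac12e^{-\gamma(a+1)}$, as required. □

## C. PROOFS OF THEOREMS 3 AND 4

Write $C=C_T$ and $G=\max_{\|u\|=1}(\langle S_T,u\rangle-Th(u))$. Under Assumption 2, linear costs give

$$R=\max\{C,\ C+G\}.$$

The next lemma turns a margin against unit comparators into exponentially small regret.

**Lemma 2.** *Under Assumptions 1 and 2, let $T\to\infty$ along any sequence, with $\inf V>0$ and $V=o(T)$, and put $B=\sqrt{VT}$. Suppose that algorithms $\mathsf A$ satisfy, on every linear input,*

$$\Delta\le V,\qquad C\le\sigma,\qquad C+G\le\sigma-bB,$$

*where $b>0$ is fixed and $0\le\sigma=o(B)$. Fix $b'\in(0,b)$ and $\beta\in(0,\gamma)$. Then, for large $T$, there are algorithms with $\Delta\le(1+o(1))V$ and $R\le\exp(-\beta b'B/\tau)$.*

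*Proof.* See Appendix C.1. □

**Proof of Theorem 3.** The bounds on $V_T^\star$ follow from Theorems 1 and 2(a). We next prove the following statement.

(∗) *Suppose that, along a sequence of horizons, $V$ stays between positive constants and $\mathcal R_T(V)=o(\sqrt T)$. Then for every $\alpha>0$ there is $c>0$ such that $\mathcal R_T((1+\alpha)V)\le e^{-c\sqrt T}$ eventually along that sequence.*

Let $\mathsf A_0$ have $\Delta\le V$ and regret $o(\sqrt T)$. Let $\mathsf A_1$ be algorithm (2) with $\delta=d/\sqrt T$ and $\epsilon=1/T$. For a large constant $d$ and large $T$, Lemma 1 shows that $\mathsf A_1$ has

$$\sqrt\Delta\le1.3d,\qquad C\le1,\qquad C+G\le-\sqrt T .$$

Average the actions of $\mathsf A_0$ and $\mathsf A_1$ with weights $1-p$ and $p$. Both $C$ and $\sqrt\Delta$ are convex in the actions. The resulting algorithm therefore has

$$\Delta\le V':=(\sqrt V+1.3pd)^2,\qquad C\le o(\sqrt T),\qquad C+G\le o(\sqrt T)-p\sqrt T .$$

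Fix $p>0$ so small that $V'\le(1+\alpha/2)V$. Lemma 2, with budget $V'$ and $b=p/\sup\sqrt{V'}$, proves (∗).

Since $\mathcal R_T((1+\alpha/3)V_T^\star)\le1$, applying (∗) with $\alpha/3$ gives $\mathcal R_T((1+\alpha)V_T^\star)\le e^{-c\sqrt T}$. Theorem 2(b) gives the matching lower bound.

If $\mathcal R_T((1-\alpha)V_T^\star)=o(\sqrt T)$ along a subsequence, then (∗) gives $\mathcal R_T((1-\alpha^2)V_T^\star)<1$ eventually along it. This contradicts the definition of $V_T^\star$, so the regret is $\Omega(\sqrt T)$. Lemma 1, with $\delta=\epsilon$ a small constant times $T^{-1/2}$, gives $O(\sqrt T)$. □

**Proof of Theorem 4.** The lower bound is Theorem 2(b). For the upper bound, fix $\alpha\in(0,1)$ and put $\kappa=\sqrt{(1-\alpha)V/T}$, which tends to zero.

Run algorithm (2) for the regularizer $(1-\kappa)h\ge\frac\theta2\|\cdot\|$, with $\delta=\epsilon=T^{-1/2}$. By Lemma 1, its regret for that regularizer is $O(\sqrt T)$, and $\sqrt\Delta\le1.3$. Now let the master play $(1-\kappa)z_t$ instead of $z_t$. The cost of the new actions under $h$ equals the cost of the old ones under $(1-\kappa)h$. A unit comparator, however, pays at least $\theta\kappa T$ more. Thus

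$$\sqrt\Delta\le1.3+\sqrt{(1-\alpha)V},\qquad C\le O(\sqrt T),\qquad C+G\le O(\sqrt T)-\theta\kappa T .$$

Apply Lemma 2 with budget $(1.3+\sqrt{(1-\alpha)V})^2$, $b=\theta$ and $\sigma=O(\sqrt T)$. For large $T$, it gives $\Delta\le V$ and

$$R\le\exp\big(-\beta b'\sqrt{(1-\alpha)VT}/\tau\big).$$

Letting $\alpha\to0$, $b'\to\theta$ and $\beta\to\gamma$ completes the proof. □

### C.1. Proof of Lemma 2

Put $\kappa=\sqrt{V/T}$, so that $B=\kappa T$, and let $P_0=\exp(-\beta b'B/\tau)$. Choose $K\to\infty$ so slowly that

$$K\kappa\to0,\qquad K^3(\sigma+T^{1/4})=o(B).$$

The algorithm has up to three phases. Each of the first two ends when it has earned enough to cover the possible loss of the next. Let $\ell_j$ be the length of phase $j$. Let $C^{(j)}$ be the cost of the actions assigned to it, and let $G^{(j)}$ be the quantity $G$ computed over its slots. Then $C=\sum_jC^{(j)}$ and $G\le\sum_jG^{(j)}$.

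**Phase 1: local bets.** Let $\theta'=\beta^{-1}\log\cosh\beta$, which is less than $\theta$. Define

$$S_{i,t}=\sum_{l\le t}s_{i,l},\qquad P_{i,t}=P_0\cosh\big(\beta\|S_{i,t}\|/\tau\big)\,e^{-\beta\theta't/\tau}.$$

The master plays zero. The phase ends with the first slot $t_1$ in which an active node has $P_{i,t}\ge1/T$. All nodes start at zero. A node active in an earlier slot $t$ plays, until its next activation, the bet

$$v=\frac{P_{i,t}\tanh\beta}{\tau}\,\tanh\Big(\frac{\beta r}\tau\Big)\frac{S_{i,t}}r,\qquad r=\|S_{i,t}\|,$$

with $v=0$ if $r=0$. Note that $\|v\|\le1/T$. We claim that

$$P_{i,t+j}\le P_{i,t}+\langle v,S_{i,t+j}-S_{i,t}\rangle\qquad(0\le j\le\tau).\tag{7}$$

Let $\|s\|\le\tau$ and $c=\langle s,S_{i,t}\rangle/(r\tau)\in[-1,1]$, with $c=0$ if $r=0$. Then $\|S_{i,t}+s\|^2\le r^2+\tau^2+2r\tau c$. The function $y\mapsto\cosh(\beta\sqrt y/\tau)$ is increasing and convex. Bounding it by its chord between $c=-1$ and $c=1$ gives

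$$\cosh\frac{\beta\|S_{i,t}+s\|}\tau\le\cosh\frac{\beta r}\tau\cosh\beta+c\,\sinh\frac{\beta r}\tau\sinh\beta .$$

Since $e^{\beta\theta'}=\cosh\beta$, this proves (7) for $j=\tau$ and any increment of norm at most $\tau$. The potential is jointly convex in the increment and the elapsed time, because its logarithm is. A pair $(s,j)$ with $\|s\|\le j$ and $j>0$ lies on the segment from $(0,0)$ to $(\tau s/j,\tau)$. This proves (7) for all $j$.

Each node drops its last bet at its first activation in a slot $t\ge t_1$. Until then, the bet is added to its Phase 2 action. Telescoping (7) and using $P_{i,t}\ge0$, we obtain

$$C^{(1)}\le P_0,\qquad C^{(1)}\le P_0-\frac1{NT}\ \text{ if the stopping rule is met}.\tag{8}$$

Every node had $P_{i,t}<1$ at its last activation before slot $\ell_1$, or at time $0$. This time is at most $\tau$ slots before $\ell_1$. Since $\cosh y\ge e^y/2$, we get $\|S_{i,\ell_1}\|\le b'B+\theta'\ell_1+O(1)$. For large $T$ we have $\theta-\theta'\ge\theta K\kappa/2$, so

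$$G^{(1)}\le b'B+O(1)-\theta K\kappa\ell_1/2 .\tag{9}$$

**Phase 2: a scaled copy of (2).** Start algorithm (2) afresh with $\delta=K\kappa$ and $\epsilon=T^{-3}$, and multiply all its actions by $K^{-2}$. Let $\tilde C_\ell$ be its unscaled cost over the first $\ell$ slots of the phase, with $\tilde C_\ell=0$ for $\ell\le0$. After slot $\ell$, the master knows $\tilde C_{\ell-\tau}$. The phase ends as soon as this value is at most $-B/K$.

Costs per slot are bounded. Hence $\tilde C_{\ell_2}\ge-B/K-O(1)$ always, and $\tilde C_{\ell_2}\le-B/K+O(1)$ if the stopping rule is met. In the latter case $\ell_2>\tau$, so all bets from Phase 1 have expired. Together with Lemma 1 at $u=0$, this gives

$$C^{(2)}\le T^{-2},\qquad C^{(2)}\le-B/K^3+O(1)\ \text{ if the stopping rule is met}.\tag{10}$$

Here $\Gamma=O(B/(KV)+\log T)=o(B)$. Lemma 1 for unit vectors $u$ therefore gives

$$G^{(2)}\le o(B)-\theta K\kappa\ell_2/2 .\tag{11}$$

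During the first two phases the actions lie in the unit ball, and every disagreement is at most $1.3\kappa/K+1/T$. These phases contribute $o(V)$ to $\Delta$.

**Phase 3: algorithm $\mathsf A$.** Put $t_2=\ell_1+\ell_2$. If $t_2<T$, start $\mathsf A$ afresh on the remaining slots. We may assume that its master actions lie in the unit ball, since projecting them increases neither $C$ nor $\Delta$.

To avoid a jump, multiply the actions issued for the $j$-th slot of the phase by $\chi_j=\min\{1,j/T^{1/4}\}$. Idle nodes keep their old actions. A node's actual action then differs from $\chi_j$ times its action under $\mathsf A$ by at most $\tau T^{-1/4}$, plus $K^{-2}$ if $j\le\tau$. The difference vanishes for $j>T^{1/4}+\tau$. The squared differences sum to $o(1)$, so this phase contributes at most $(\sqrt V+o(1))^2$ to $\Delta$. Moreover,

$$C^{(3)}\le C^{\mathsf A}+O(T^{1/4}),$$

where $C^{\mathsf A}$ is the cost of the unmodified actions.

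The guarantees of $\mathsf A$ concern $T$ slots. To use them, append $t_2$ fictitious slots in which all nodes are active. With zero costs in those slots, we obtain $C^{\mathsf A}\le\sigma$.

Alternatively, give every node in the fictitious slots the vector $\bar s$, the average of $s_t$ over Phase 3. Put $g=G^{(3)}/\ell_3$. The extended input has $G=Tg$, and each fictitious slot costs at least $-g_+-\|\bar x_t-z_t\|$. Hence

$$C^{\mathsf A}+Tg-t_2\,g_+\le\sigma-bB+\sqrt{Vt_2}.$$

If $g\ge0$, the left side is $C^{\mathsf A}+G^{(3)}$. If $g<0$, average this inequality with $C^{\mathsf A}\le\sigma$, using weights $\ell_3/T$ and $t_2/T$. In both cases,

$$C^{\mathsf A}+G^{(3)}\le\sigma-bB+\kappa\big(bt_2+\sqrt{Tt_2}\big).\tag{12}$$

**Conclusion.** The total violation is at most $(1+o(1))V$. By (8), (10), the bound $C^{(3)}\le\sigma+O(T^{1/4})$ and the choice of $K$, we have $C\le P_0$ for large $T$, whichever phase is last. Likewise, $C^{(1)}+C^{(2)}\le P_0$.

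If Phase 3 is never reached, then $\ell_1+\ell_2=T$, and (9) and (11) give $G<0$. Otherwise, (9), (11) and (12) give

$$C+G\le(b'-b)B+o(B)+\kappa\Big(\sqrt{Tt_2}-\Big(\frac{\theta K}2-b\Big)t_2\Big).$$

The last term is at most $B/(2\theta K-4b)=o(B)$, so $C+G<0$ for large $T$. In all cases, $R=\max\{C,C+G\}\le P_0$. □

## D. PROOF OF PROPOSITION 1

The updates (1) give $\lambda_{t+1}\in\partial h(z_{t+1})$, so $|\lambda_t|\le\theta$ for all $t$. The point $z_{t+1}$ is the soft threshold of $x_{t+1}+\lambda_t/\rho$ at level $\theta/\rho$, so $|z_t|\le|x_t|$ for all $t$. Put $\Lambda=\rho+\eta$. For $f_t(x)=-s_tx$, the point $x_{t+1}$ is the projection onto $[-1,1]$ of

$$(\eta x_t+\rho z_t+s_t-\lambda_t)/\Lambda .$$

First choose $s_t\in\{-1,1\}$ with $s_tx_t\le0$. Slot $t$ costs at least $|x_t|$, and $|x_t|+|x_{t+1}|\ge\min\{1,(1-\theta)/\Lambda\}$. Comparing with $u=0$,

$$R\ge\lfloor T/2\rfloor\min\{1,(1-\theta)/\Lambda\}.$$

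Next choose $s_t=1$ throughout. Then $|x_t|\le2(t-1)/\Lambda$, so $x_t\le1/2$ in at least $\min\{T,\Lambda/4\}$ slots. The regret of slot $t$ against $u=1$ is at least $(1-\theta)(1-x_t)-\theta|x_t-z_t|$. Thus

$$R\ge\frac{1-\theta}2\min\{T,\Lambda/4\}-\theta\sqrt{VT}.$$

If $\Lambda\le16\sqrt{VT}/(1-\theta)$, the first bound is $\Omega(\sqrt{T/V})$. Otherwise, the second is at least $\sqrt{VT}$ for large $T$. □

## E. REFERENCES

[1] J. Matamoros, "Asynchronous online ADMM for consensus problems," in *Proc. IEEE ICASSP*, 2017.

[2] H. Wang and A. Banerjee, "Online alternating direction method (longer version)," arXiv:1306.3721, 2013.

[3] S. Hosseini, A. Chapman, and M. Mesbahi, "Online distributed ADMM on networks," arXiv:1412.7116, 2014.

[4] Y. Zhang, Z. Xiao, J. Wu, and L. Zhang, "Online alternating direction method of multipliers for online composite optimization," arXiv:1904.02862.

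[5] L. Xiao, "Dual averaging methods for regularized stochastic learning and online optimization," *J. Mach. Learn. Res.*, vol. 11, 2010.

[6] M. Mahdavi, R. Jin, and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," *J. Mach. Learn. Res.*, vol. 13, 2012.

[7] E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman, "Regret to the best vs. regret to the average," *Machine Learning*, vol. 72, 2008.

[8] M. Kapralov and R. Panigrahy, "Prediction strategies without loss," in *Proc. NIPS*, 2011.

[9] H. B. McMahan and F. Orabona, "Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations," in *Proc. COLT*, 2014.

[10] F. Orabona and D. Pál, "Coin betting and parameter-free online learning," in *Proc. NIPS*, 2016.

[11] A. Jacobsen and A. Cutkosky, "Parameter-free mirror descent," in *Proc. COLT*, 2022.

[12] H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang, "Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory," arXiv:2602.06902, 2026.

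[13] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, 2002.
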